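# Honest and Adaptive Credible Sets for Grouped Regression and Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, how small an honest confidence ball can be in group-sparse regression and in sparse additive models, when the design is arbitrary and the noise variance is unknown. In contrast to ordinary sparse regression, the radius can adapt to sparsity over a range that is polynomial in the sample size. In additive models with many components, it can also adapt over any bounded range of smoothness, separately in each component. The optimal radius is attained by a constant multiple of a fully Bayes credible ball, under a spike-and-slab prior in which the support and variance of the spike are learned. Coverage requires no self-similarity, excessive-bias, signal-strength or eigenvalue condition. We also show that some proper prior makes the inflation unnecessary. For well-conditioned grouped designs, we give an honest radius for any selected model at the cost of one pass through the data.

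## 1 Introduction

### 1.1 Uncertainty Quantification with Grouped Variables

Many regression models have a mean that is a sum of a few blocks, each with many parameters. We observe
$$Y=\mu_0+\sigma_0Z,\qquad Z\sim\mathcal N_n(0,I_n),\tag{1.1}$$
with $\sigma_0$ unknown. In *grouped regression*, $\mu_0=\sum_{g=1}^GX_g\beta_{0g}$, where each $X_g$ is an $n\times m$ matrix. In an *additive model*, $\mu_{0i}=\sum_{j=1}^pf_{0j}(X_{ij})$, where $X_{ij}\in[0,1]$.

Bai, Moran, Antonelli, Chen and Boland (2022) introduced the spike-and-slab group lasso (SSGL) for both models and studied its posterior contraction. They quantified uncertainty through de-biased intervals for single coefficients, assessed by simulation, and they left components of differing smoothness to future work. Inference on given coefficients or groups has also been studied by Mitra and Zhang (2016) and Zhou and Min (2017).

A contraction rate bounds the error of the fitted surface in terms of a sparsity and a smoothness that the analyst does not know. We ask whether the data can reveal this error, and whether a posterior distribution can be trusted to report it. A confidence ball is *honest* if it has the stated coverage at every point of a large model. It is *adaptive* if, on a submodel, its radius shrinks to the estimation rate of that submodel.

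### 1.2 Honest Confidence Sets and Credible Sets

Adaptation is limited by the difficulty of testing the submodel. For one function of smoothness at least $\kappa$, honest $L_2$ balls adapt only up to smoothness $2\kappa$ (Cai and Low, 2006; Robins and van der Vaart, 2006; see also Li, 1989; Baraud, 2004). In very sparse linear regression, they do not adapt to sparsity at all (Nickl and van de Geer, 2013). For sparse additive signals, detection rates are known in the white noise model with known noise level (Ingster and Lepski, 2003; Gayraud and Ingster, 2012; Kotekal and Gao, 2023).

Coverage of adaptive credible sets is usually proved after deleting parameters, through a polished tail condition (Szabó, van der Vaart and van Zanten, 2015a) or an excessive-bias restriction (Belitser and Nurushev, 2020; Castillo and Szabó, 2020). Even on the range $[\kappa,2\kappa]$, where no deletion should be needed, Szabó et al. (2015b) showed that standard hierarchical Bayes credible balls fail. They restored coverage by tuning the prior with a frequentist risk estimate.

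In this paper, we find the limits of adaptive inference in both models and show that a posterior distribution attains them. Our contributions are the following.

1. We determine the optimal radius. Suppose a ball must be honest over additive functions with $s\le p^{1/2-\delta}$ components of smoothness $\kappa$. At functions with $s_0$ components of smoothness $\kappa_1,\dots,\kappa_{s_0}$, its optimal squared radius is of order
$$\sum_{i=1}^{s_0}n^{-\frac{2\kappa_i}{2\kappa_i+1}}+s\left[\frac{\log p}{n}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{\frac{4\kappa}{4\kappa+1}}+\Big(\frac sn\Big)^{2\kappa}\right].$$
The first two terms in brackets give the white noise detection rate. The third arises from the unknown variance on a fixed design.
2. We construct a spike-and-slab prior whose inflated credible balls are honest and attain this radius on every design. To our knowledge, no fully Bayes construction was known to achieve this without deleting parameters, even for $p=1$.
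3. We show that any honest ball over a compact model can be matched by an uninflated credible set from a proper prior.
4. We give an honest radius that can be computed from any sparse local mode of the SSGL, without Markov chain Monte Carlo (MCMC).

Section 2 defines the prior, and Section 3 relates its posterior spread to the true error. Section 4 gives the optimal radii. Section 5 treats the last two contributions. All proofs are in Appendix A.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_n^2=\|\cdot\|^2/n$. Balls are closed. For a subspace $U$, $P_U$ is the orthogonal projection and $\operatorname{dist}(\mu,U)=\|\mu-P_U\mu\|$. The letters $c,C$ denote positive constants that may change between occurrences, and $\lesssim,\asymp$ hide such constants.

For $\kappa>0$, let $k=\lceil\kappa\rceil-1$. The Hölder ball $\mathcal H^\kappa(B)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ are bounded by $B$ and which satisfy $|f^{(k)}(x)-f^{(k)}(y)|\le B|x-y|^{\kappa-k}$. These balls decrease as $\kappa$ grows.

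## 2 A Spike-and-Slab Prior with a Learned Spike

A group of size $m$ can be usefully estimated only when $\|X_g\beta_g\|^2/\sigma_0^2$ is of order $m$. When $m\gg\log G$, it can be detected much earlier, at order $\sqrt{m\log G}$. An honest posterior must register the groups between these two levels, even though it cannot learn their directions. We let the spike do this.

Fix an integer $N\ge1$, a number $\psi\in[\sqrt N,N]$, and finite indexed families $\mathcal U,\mathcal V$ of subspaces of $\mathbb R^n$ such that
$$\dim U\le N,\quad\sum_{U\in\mathcal U}e^{-\dim U}\le2,\qquad\dim V=N,\quad\log|\mathcal V|\le\psi^2/N.\tag{2.1}$$
The space $U$ carries the groups in the slab, and $V$ carries those in the spike. Put
$$W=(U+V)\cap U^\perp,\qquad t_0=\frac{\psi}{2N},\qquad\mathcal T=\{t_0,2t_0,4t_0,\dots\}\cap(0,1/2].$$

**Definition 1.** Given $\Lambda>0$, the *learned-spike prior* sets $\mu=u+w$, where
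$$\begin{aligned}
&\pi(U,V,t)\propto t^{-1}e^{-\Lambda\dim U}\ \text{ on }\mathcal U\times\mathcal V\times\mathcal T,\qquad\pi(\sigma^2)\propto\sigma^{-2},\\
&\pi(u\mid U,\sigma)=(2\pi\sigma^2)^{-\dim U/2}\ \text{ on }U,\qquad w\mid U,V,t,\sigma\sim\mathcal N\Big(0,\frac{\sigma^2t}{1-t}P_W\Big).
\end{aligned}$$

The prior is improper and does not depend on $Y$. Diffuse slabs with a penalty on dimension appear in Leung and Barron (2006) and Gao, van der Vaart and Zhou (2020). A spike with unknown variance is used in the sparse linear mixed model of Zhou, Carbonetto and Stephens (2013). Here the spike also has an unknown sparse support, and the lower limit $t_0$ on its variance will be placed at the detection boundary.

Let
$$R=\|Y-P_UY\|^2,\qquad A=\|P_WY\|^2,\qquad Q=R-tA.$$
If $N<n$, then $Q>0$ almost surely. Gaussian and gamma integration give the proper posterior
$$\Pi(U,V,t\mid Y)\propto t^{-1}e^{-\Lambda\dim U}(1-t)^{\dim W/2}Q^{-n/2},\tag{2.2}$$
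$$\sigma^2\mid U,V,t,Y\sim Q/\chi_n^2,\qquad\mu\mid\sigma,U,V,t,Y\sim\mathcal N\big((P_U+tP_W)Y,\ \sigma^2(P_U+tP_W)\big).\tag{2.3}$$

## 3 Characterization of the Posterior Spread

Define the oracle risk
$$\mathcal R=\min_{U\in\mathcal U}\big\{\operatorname{dist}^2(\mu_0,U)/\sigma_0^2+\dim U\big\}.$$

**Theorem 1 (coverage and size).** *Fix $K\ge1$ and $\gamma\in(0,1/4)$. There are constants $\Lambda,M,c_0>0$, depending only on $K$ and $\gamma$, with the following property. Suppose that (2.1) holds, $N\le c_0n$, and*
$$\min_{V\in\mathcal V}\operatorname{dist}^2(\mu_0,V)\le K\sigma_0^2\psi,\qquad\mathcal R\le KN.\tag{3.1}$$
*Then, with probability at least $1-\gamma$ under (1.1), both of the following hold.*

*(i) Every ball with posterior probability at least $1/2$ contains $\mu_0$ once its radius is multiplied by $M$.*

*(ii) $\Pi\big(\|\mu-\mu_0\|^2\le M\sigma_0^2(\mathcal R+\psi)\mid Y\big)\ge1-\gamma$.*

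Let $\widehat C$ be a smallest ball of posterior probability at least $1-\gamma$, with its radius multiplied by $M$. With probability at least $1-\gamma$, this ball covers $\mu_0$ and has squared radius at most $M^3\sigma_0^2(\mathcal R+\psi)$. Condition (3.1) will hold on the whole of each model below.

**Remark 1.** The center in (i) is arbitrary. For any estimator $\widehat\mu$, including the SSGL mode, the $(1-\gamma)$-credible radius about $\widehat\mu$ lies between $\|\widehat\mu-\mu_0\|/M$ and $\|\widehat\mu-\mu_0\|+\sigma_0\sqrt{M(\mathcal R+\psi)}$.

**Remark 2.** An ordinary spike-and-slab posterior does not satisfy (i). Take an orthogonal design $X^TX=nI$, known $\sigma_0=1$, $G\ge2$ and $m/\log G\to\infty$. Use the point-mass limit of the SSGL, with slab density proportional to $e^{-\lambda_1\|\beta_g\|}$, $\lambda_1\le1$, and inclusion probability at most $1/2$. Let $s$ groups have $n\|\beta_{0g}\|^2=m$.

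The slab density of $\sqrt n\beta_g$ is at most $n^{-m/2}$, and $\max_g\|X_g^TY\|^2/n\le3m$ with probability tending to one. The posterior odds of inclusion then sum to at most $G(2\pi e^3/n)^{m/2}\to0$. The posterior therefore collapses to zero, although $\|\mu_0\|^2=sm$ is far above the detection level.

## 4 Asymptotic Theory

Fix $\gamma\in(0,1/4)$ and $\delta\in(0,1/2)$. All dimensions may vary with $n$, which tends to infinity.

**Definition 2.** For models $\mathcal F_0\subset\mathcal F$, the *optimal radius* $r_*(\mathcal F,\mathcal F_0)$ is the infimum of the numbers $r$ with the following property. For every design, there is a data-dependent $\|\cdot\|_n$-ball such that, for all $\sigma_0\in[1/2,1]$:

- it contains $\mu_0$ with probability at least $1-\gamma$ at every point of $\mathcal F$;
- its radius is at most $r$ with probability at least $1-\gamma$ at every point of $\mathcal F_0$.

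### 4.1 Grouped Linear Regression

Let $\mathcal G(s)$ be the model with at most $s$ nonzero groups. For $s\ge1$, we assume:

**(A1)** $s(m+\log G)\le n^{1-\delta}$.

**(A2)** $G\to\infty$ and $s\le G^{1/2-\delta}$.

Assumption (A1) says that the large model can be estimated at a polynomial rate, and (A2) is the usual sparse regime for detection. Neither restricts the design or the coefficients.

**Theorem 2 (optimal radius).** *Under (A1)–(A2), uniformly over $0\le s_0\le s$,*
$$r_*^2\big(\mathcal G(s),\mathcal G(s_0)\big)\asymp\frac{s_0m}{n}+\frac{s\big(\log G+\sqrt{m\log G}\big)}{n}.$$
*The credible ball $\widehat C$ of a single learned-spike prior is honest over $\mathcal G(s)$ and attains this order for every $s_0$.*

**Remark 3.** The estimation rate on $\mathcal G(s_0)$ is $s_0(m+\log G)/n$ (Lounici et al., 2011). Honest adaptation is therefore possible if and only if
$$s/s_0\lesssim\sqrt{1+m/\log G}.$$
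For $m=1$ there is no adaptation, in agreement with Nickl and van de Geer (2013). Large groups open an unbounded range.

### 4.2 Sparse Additive Models

Fix $B>0$, $\kappa>1/2$ and an integer $\bar\kappa\ge\kappa$. Let $\mathcal F(\kappa_1,\dots,\kappa_{s_0})$ consist of the functions $\sum_{i\le s_0}f_i(x_{j_i})$, with distinct unknown indices $j_i\le p$ and $f_i\in\mathcal H^{\kappa_i}(B)$. The large model $\mathcal F_{s,\kappa}$ has $s\ge1$ components, all of smoothness $\kappa$. Define
$$\ell=\frac1s\log\Big\{e\binom ps\Big\},\qquad\rho^2=s\left[\frac\ell n+\Big(\frac{\sqrt\ell}{n}\Big)^{\frac{4\kappa}{4\kappa+1}}+\Big(\frac sn\Big)^{2\kappa}\right].\tag{4.1}$$
We assume:

**(B1)** $s\big(n^{1/(2\kappa+1)}+\ell\big)\le n^{1-\delta}$.

**(B2)** Either $p\to\infty$ and $s\le p^{1/2-\delta}$, or $s=p$.

These parallel (A1)–(A2). In the sparse case of (B2), $\ell\asymp\log p$. In the case $s=p$, no sparsity is assumed and $\ell=1/p$. The eigenvalue and truncation-bias assumptions of Bai et al. (2022) are not needed.

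**Theorem 3 (optimal radius).** *Under (B1)–(B2), uniformly over $0\le s_0\le s$ and $\kappa_1,\dots,\kappa_{s_0}\in[\kappa,\bar\kappa]$,*
$$r_*^2\big(\mathcal F_{s,\kappa},\mathcal F(\kappa_1,\dots,\kappa_{s_0})\big)\asymp\sum_{i=1}^{s_0}n^{-\frac{2\kappa_i}{2\kappa_i+1}}+\rho^2.$$
*The credible ball $\widehat C$ of a single learned-spike prior is honest over $\mathcal F_{s,\kappa}$ and attains this order on all these submodels. The constants depend only on $B,\kappa,\bar\kappa,\gamma,\delta$.*

The next two remarks compare this radius with the estimation rates of Raskutti, Wainwright and Yu (2012) and Yang and Tokdar (2015).

**Remark 4 (adaptation to sparsity).** In the sparse case, let all $\kappa_i=\kappa$, $\log p\le n^{1/(2\kappa+1)}$ and $s\le n^{(4\kappa-1)/(4\kappa+1)}$. Honest adaptation is possible if and only if
$$\frac{s}{s_0}\lesssim\Big(\frac{n^{1/(2\kappa+1)}}{\log p}\Big)^{\frac{2\kappa}{4\kappa+1}}.$$

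**Remark 5 (adaptation to smoothness).** For $p=s=1$, we have $\rho^2\asymp n^{-4\kappa/(4\kappa+1)}$, which gives the classical range $[\kappa,2\kappa]$. Now let $s=s_0=p$, $\kappa\ge1$ and
$$n^{1/(2\kappa)}\le p\le n^{1-1/(2\kappa)}.$$
Then $\rho^2\lesssim p/n$. The credible ball is honest and adapts to *every* vector $(\kappa_1,\dots,\kappa_p)\in[\kappa,\bar\kappa]^p$, however large the fixed number $\bar\kappa$ is.

## 5 Further Approaches to Inference

### 5.1 Credible Sets without Inflation

For a proper prior $\pi$, let $D_\pi(\mu)=\int\|\mu-\mu'\|\,d\Pi(\mu'\mid Y)$ be the posterior expected loss. Its sublevel set
$$C_\pi=\big\{\mu:\ \Pi\big(\mu':D_\pi(\mu')\ge D_\pi(\mu)\mid Y\big)\ge\alpha\big\}$$
is the $(1-\alpha)$-credible set of lowest posterior loss.

**Theorem 4 (a proper prior).** *Let $\Theta\subset\mathbb R^n\times(0,\infty)$ be compact, and let $0<\varepsilon\le\alpha\le1/4$. Suppose that a ball $\widetilde C$, with center $\widehat\mu$ and radius $\widehat r$, has coverage at least $1-\varepsilon^2$ on $\Theta$. Then there is a probability measure $\pi$ on $\Theta$ such that, at every $(\mu_0,\sigma_0)\in\Theta$,*
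$$\mathbb P(\mu_0\in C_\pi)\ge1-\alpha-\varepsilon,\qquad\mathbb P\Big(\sup_{\mu\in C_\pi}\|\mu-\widehat\mu\|\le5\widehat r\Big)\ge1-2\varepsilon.$$

On any design, $\mathcal F_{s,\kappa}\times[1/2,1]$ gives a compact $\Theta$. Taking $\widetilde C$ from Theorem 3 yields an uninflated credible set of optimal size, whose guaranteed coverage is as close to nominal as desired. The idea of obtaining coverage from a fixed point in the space of priors is due to Müller and Norets (2016). Theorem 4 adds control of the size.

### 5.2 An Honest Radius without MCMC

Consider grouped regression with $G\ge2$ and $X_g^TX_g=nI_m$. Let $\widehat S$ be any data-dependent set of at most $s$ groups, such as the support of a local SSGL mode. Let $\widehat\mu$ be the least squares fit on $\widehat S$, and put $\widehat\sigma^2=\|Y-\widehat\mu\|_n^2$. Let $\widehat T$ be the sum of the $s$ largest values of
$$\|X_g^T(Y-\widehat\mu)\|^2/n-m\widehat\sigma^2,\qquad g=1,\dots,G.$$
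With $\psi=s(\log G+\sqrt{m\log G})$, set
$$\widehat r^2=M\big\{\max(\widehat T,0)+\widehat\sigma^2(m|\widehat S|+\psi)\big\}.$$
Given the fit, this costs $O(nmG)$ operations, the same as one sweep of block coordinate ascent.

**Theorem 5 (a computable radius).** *Suppose that the eigenvalues of $X_T^TX_T/n$ lie in $[\nu_1,\nu_2]\subset(0,\infty)$ for every set $T$ of at most $2s$ groups. There are $M,M',c_0>0$, depending only on $\nu_1,\nu_2,\gamma$, such that the following holds if $s(m+\log G)\le c_0n$. At every point of $\mathcal G(s)$ and every $\sigma_0>0$, with probability at least $1-\gamma$,*
$$\|\widehat\mu-\mu_0\|^2\le\widehat r^2\le M'\big\{\|\widehat\mu-\mu_0\|^2+\sigma_0^2(m|\widehat S|+\psi)\big\}.$$

Coverage thus holds whichever mode was found. The radius has the order in Theorem 2 whenever the fit is rate-optimal and $|\widehat S|\lesssim s_0$.

## 6 Discussion

Large groups can be detected long before they can be estimated. This gap makes honest adaptation possible, and a posterior can use all of it if the spike is learned. The prior depends on the large model over which honesty is required. Some such dependence is unavoidable, because the optimal radius at $\mu_0=0$ depends on that model.

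Our results have several limits. They concern the empirical norm and Gaussian errors. The lower bounds are attained on particular designs, and smaller radii may be possible on others. We have not determined the optimal radius for $p^{1/2-o(1)}\le s<p$. The constant $M$ is not calibrated, and the prior in Theorem 4 is not explicit. Finally, we give no efficient sampler for (2.2), and the computable radius of Theorem 5 needs eigenvalue bounds.

## Appendix A: Proofs of Main Results

### A.1 Preliminary Lemmas

**Lemma 1.** *(a) If $J$ is positive semidefinite, with rank at most $d$ and eigenvalues at most $\nu$, then*
$$\mathbb P\big(|Z^TJZ-\operatorname{tr}J|>2\nu(\sqrt{dx}+x)\big)\le2e^{-x}.$$
*(b) If $\xi$ is Gaussian with any mean and covariance $\Sigma\ne0$, then $\mathbb P(\|\xi\|^2\le\varepsilon\operatorname{tr}\Sigma)\le\sqrt{e\varepsilon}$.*

*Proof.* Part (a) follows from Lemma 1 of Laurent and Massart (2000). For (b), we have
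$$\mathbb Ee^{-\theta\|\xi\|^2}\le\det(I+2\theta\Sigma)^{-1/2}\le(2\theta\operatorname{tr}\Sigma)^{-1/2}.$$
Apply Markov's inequality with $\theta=1/(2\varepsilon\operatorname{tr}\Sigma)$. ∎

On a dependent design, the truncation errors of different components can reinforce one another. The next lemma removes the directions in which this happens. Estimation bounds without design conditions were obtained for kernel classes by Suzuki (2012).

**Lemma 2.** *Fix a design, a set $S$ of covariates, and powers of two $(d_j)_{j\in S}$. There is a subspace $U\subset\mathbb R^n$ with $\dim U\le3\bar\kappa\sum_jd_j$ and the following property. If $\mu_i=\sum_{j\in S}f_j(X_{ij})$, with $f_j\in\mathcal H^{\kappa_j}(B)$ and $\kappa_j\in[\kappa,\bar\kappa]$, then*
$$\operatorname{dist}^2(\mu,U)\le C_\kappa B^2n\sum_{j\in S}d_j^{-2\kappa_j}.$$

*Proof.* Identify functions with their vectors of values. For $l\ge0$, let $P_{jl}$ project onto the piecewise polynomials in covariate $j$, of degree below $\bar\kappa$, on $2^ld_j$ equal intervals. These spaces are nested and have dimension at most $\bar\kappa2^ld_j$. Taylor's theorem gives $\|f_j-P_{jl}f_j\|^2\le B^2n(2^ld_j)^{-2\kappa_j}$.

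Put $D_{jl}=P_{jl}-P_{j,l-1}$ and $J=\sum_j\sum_{l\ge1}2^{-l}l^{-2}D_{jl}$. Then $\operatorname{tr}J\le2\bar\kappa\sum_jd_j$. Let $U$ be spanned by the ranges of the $P_{j0}$ and the eigenvectors of $J$ with eigenvalue above one. This gives the dimension bound.

A unit vector $z\perp U$ satisfies $z^TJz\le1$. By Cauchy–Schwarz,
$$\begin{aligned}(z^T\mu)^2=\Big(\sum_j\sum_{l\ge1}(D_{jl}z)^TD_{jl}f_j\Big)^2&\le\sum_j\sum_{l\ge1}2^ll^2\|D_{jl}f_j\|^2\\&\le B^2n\sum_jd_j^{-2\kappa_j}\sum_{l\ge1}2^ll^24^{-\kappa(l-1)}.\end{aligned}$$
The last series converges because $\kappa>1/2$. ∎

**Lemma 3.** *Suppose that $0\in\mathcal F_0\subset\mathcal F$.*

*(a) Take a design, possibly random with finitely many values, and an independent prior on $\mathcal F\times[1/2,1]$. Suppose that $\|\mu_0\|_n^2\ge v/2$ with probability tending to one. Suppose also that the $\chi^2$-divergence of the resulting law of the data from its law under $(\mu_0,\sigma_0)=(0,1)$ is at most $1/10$. Then $r_*^2\ge v/8$ for large $n$.*

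*(b) Suppose that, on some design, $\mathcal F_0$ contains all vectors $\sum_{i\le D}\pm\tau e_i$, where the $e_i$ are orthonormal, $\tau\le1/4$ and $D\ge23$. Then $r_*^2\ge\tau^2D/(4n)$.*

*Proof.* (a) Suppose some $r$ with $r^2<v/8$ is admissible in Definition 2. Consider the event that the ball lies in $\{\|\mu\|_n\le2r\}$. It has probability at least $1-2\gamma$ under $(0,1)$, and at most $\gamma+o(1)$ under the prior. The total variation distance is at most $\frac12\sqrt{1/10}<1/4<1-3\gamma$, a contradiction.

(b) Choose the signs uniformly. If an estimator has squared error below $\tau^2D/4$, its coordinates have fewer than $D/4$ wrong signs. If $Y$ were pure noise, this event would have probability at most $e^{-D/8}$ by Hoeffding's inequality. The likelihood ratio has second moment $e^{\tau^2D}$. By Cauchy–Schwarz, the true probability is at most $e^{-D/32}<1/2$. The center of an admissible ball is within $r$ of $\mu_0$ with probability above $1/2$, which proves the claim. ∎

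Our lower bounds hide the signal by reducing the noise variance, as in Ingster, Tsybakov and Verzelen (2010). We also match Gaussian moments, as in Wang et al. (2008). Fix an integer $q\ge2/\delta$. Let $\eta_1,\eta_2,\dots$ be independent, each following the $q$-point Gauss–Hermite law. This law has finite support and agrees with $\mathcal N(0,1)$ in all moments of order below $2q$.

**Lemma 4.** *Let $x=\sum_ja_j\eta_j$ and $x'=\sum_ja_j'\eta_j$, where $a,a'$ are unit vectors with inner product $\varrho$. Let $L_x$ be the density of $\mathcal N(\sqrt vx,1-v)$ with respect to $\Phi=\mathcal N(0,1)$. For $v$ below a constant depending on $q$,*
$$\mathbb E\int L_xL_{x'}\,d\Phi\le1+v\varrho+2v^2\varrho^2+C_qv^q.$$

*Proof.* Let $h_k$ be the orthonormal Hermite polynomials. By Mehler's formula, the integral equals $\sum_kv^kh_k(x)h_k(x')$. For $k<q$, the product $h_k(x)h_k(x')$ has degree below $2q$ in each $\eta_j$. Its expectation therefore has the Gaussian value $\varrho^k$, and these terms sum to at most $1+v\varrho+2v^2\varrho^2$.

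Mehler's formula also gives $\sum_k\theta^kh_k(x)^2=(1-\theta^2)^{-1/2}e^{\theta x^2/(1+\theta)}$. Since $x$ is sub-Gaussian with a constant depending only on $q$, the expectation is bounded for a small fixed $\theta>0$. Hence $\mathbb Eh_k(x)^2\le C^{k+1}$, and likewise for $x'$. The terms with $k\ge q$ thus contribute $O(v^q)$. ∎

### A.2 Proof for Section 3

*Proof of Theorem 1.* The posterior is scale equivariant, so we take $\sigma_0=1$. Put $L=\psi^2/N\in[1,\psi]$ and $\gamma'=\gamma/6$. Constants depend only on $K$ and $\gamma$. We decrease $c_0$ finitely many times, which also makes $n\ge1/c_0$ large. Let $U^*$ attain $\mathcal R$, and let $V^*$ attain the minimum in (3.1).

**Part I: The noise.** For each pair $(U,V)$, write
$$k=\dim U,\quad h=\mu_0-P_U\mu_0,\quad b=\|h\|^2,\quad b_W=\|P_Wh\|^2,\quad H=k+\psi\le2N.$$
We have $b_W\le b$ and $N-k\le\dim W\le N$. If $V=V^*$, then $b_W\ge b-K\psi$.

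Let $\zeta=\|Z\|^2$. With probability at least $1-\gamma$, simultaneously for all $(U,V)$,
$$|\zeta-n|\le C\sqrt n,\qquad\big|\|P_VZ\|^2-N\big|\le C\psi,$$
$$\|P_UZ\|^2+\|(P_{U+V}-P_V)Z\|^2\le CH,\qquad|h^TZ|+|h^TP_WZ|\le C\sqrt{bH}.$$
To see this, apply Lemma 1(a) and the Gaussian tail bound. Use $x=C$ for the first inequality, $x=L+C$ for the second, and $x=k+L+C$ for the last two. The projection $P_{U+V}-P_V$ has rank at most $k$, and (2.1) controls the union bound.

We work on this event from now on. Since $P_W=P_{U+V}-P_U$, expanding the squares gives
$$|R-\zeta-b|\le b/8+CH,\qquad|A-N-b_W|\le b/8+CH.\tag{A.1}$$
We will repeatedly use $N/\sqrt n\le\psi$, and the bounds $x+x^2/2\le-\log(1-x)\le x+x^2$ for $0\le x\le1/2$.

**Part II: The slab.** By (2.2), the posterior weight of $(U,V,t)$ is proportional to $(t_0/t)e^{-\Lambda k+\Xi/2}$, where
$$\Xi=\dim W\,\log(1-t)-n\log(Q/\zeta).$$
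By (A.1) and $t\le1/2$, we have $Q\ge\zeta+b/4-tN-CH$. Put $x=(tN+CH)/\zeta$, which is at most $1/2$ for small $c_0$. Then $Q/\zeta\ge\{1+b/(4\zeta)\}(1-x)$. Moreover,
$$-n\log(1-x)\le tN+Cc_0Nt^2+CH,\qquad\dim W\,\log(1-t)\le-tN-Nt^2/2+k.$$
For small $c_0$, these bounds give
$$\Xi\le-c\min(b,n)+C_0H.$$
At $(U^*,V^*,t_0)$, we have $Q\le R\le\zeta+C(\mathcal R+\psi)$ and $\dim W\log(1-t_0)\ge-\psi$. Hence $\Xi\ge-C(\mathcal R+\psi)$ there.

Set $\Lambda=C_0/2+2$. The numbers $(t_0/t)e^{-k}$ sum to at most $4e^\psi$ over all triples. Comparison with $(U^*,V^*,t_0)$ therefore yields
$$\Pi\big(k+\min(b,n)>y\mid Y\big)\le4\exp\{-cy+C(\mathcal R+\psi)\}.$$
Choose $C_1$ so that this is at most $\gamma'$ for $y=C_1(\mathcal R+\psi)$. Put $C_2=C_1(K+1)$ and require $C_2c_0<1$. With posterior probability at least $1-\gamma'$,
$$k+b\le C_1(\mathcal R+\psi)\le C_2N.\tag{A.2}$$

**Part III: The spike measures the bias of the slab.** Fix $U$ satisfying (A.2). Constants may now depend on $C_2$, while $\Lambda$ stays fixed. Put $\widehat A=nA/R\le n$. Given $U$, the posterior weight of $(V,t)$ is proportional to $(t_0/t)e^{\Delta(V,t)/2}$, where
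$$\Delta(V,t)=\dim W\,\log(1-t)-n\log(1-t\widehat A/n).$$
By (A.1), $A\le CN$ and $|R-n|\le C(\sqrt n+b+H)\le n/2$. Thus $|\widehat A-A|\le C(N/n)(\sqrt n+b+H)$. For small $c_0$, it follows that
$$|\widehat A-N-b_W|\le b/4+CH,\qquad\widehat A^2/n\le N/4.$$
The bounds on the logarithm now give
$$\Delta(V,t)\le t(2b+CH)-Nt^2/4\quad\text{for all }V,\tag{A.3}$$
$$\Delta(V^*,t)\ge t(b/2-CH)-Nt^2.\tag{A.4}$$

Let $M_1$ be a large constant. We first exclude spikes that are too wide. If $tN>M_1(b+H)$, then (A.3) and (A.4) give
$$\Delta(V,t)-\Delta(V^*,t_0)\le-Nt^2/8\le-M_1^2L/8.$$
These pairs have total conditional probability at most $2e^{L-M_1^2L/16}\le\gamma'$.

We next exclude spikes that are too narrow. Suppose $b>M_1H$, and put $\theta=\min\{1/8,1/(2C_2)\}$. For large $M_1$, we have $t_0\le\theta b/N\le1/2$. So some $t'\in\mathcal T$ lies in $(\theta b/(2N),\theta b/N]$. By (A.4),
$$\Delta(V^*,t')\ge t'b/4\ge\theta b^2/(8N).$$
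If $tN<b/M_1$, then (A.3) gives $\Delta(V,t)\le3b^2/(M_1N)$. Write $z=b/\psi>M_1$, so that $t'/t_0\le z$ and $b^2/N=z^2L$. The pairs with $tN<b/M_1$ have total conditional probability at most
$$2z\exp\{L(1-\theta z^2/32)\}\le\gamma'.$$

Let $D=k+tN$, and note that $H\le2D$ because $t\ge t_0$. Combining the two exclusions with (A.2), we find that with posterior probability at least $1-3\gamma'$, (A.2) holds and
$$b+H\le CD,\qquad D\le C(\mathcal R+\psi).\tag{A.5}$$

**Part IV: Coverage and size.** Condition on a triple satisfying (A.2) and (A.5). The conditional mean in (2.3) differs from $\mu_0$ by
$$P_UZ+tP_WZ-(I-tP_W)h.$$
This vector has squared norm at most $C(H+t^2N+b)\le CD$.

Since $n/4\le Q\le3n/2$, we have $\sigma^2\in[1/8,3]$ outside conditional probability $\gamma'$. Also, $D/2\le\operatorname{tr}(P_U+tP_W)\le D$. Fix any $y\in\mathbb R^n$. Markov's inequality and Lemma 1(b) show that, outside a further conditional probability $2\gamma'$,
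$$\|\mu-\mu_0\|^2\le CD,\qquad\|\mu-y\|^2\ge cD.$$
The total excluded posterior probability is at most $6\gamma'=\gamma$. The first inequality and (A.5) prove (ii).

Finally, a ball with center $y$, radius $r$ and posterior probability at least $1/2$ must contain a point $\mu$ for which both inequalities hold. For that point, $\|\mu-\mu_0\|\le C\|\mu-y\|\le Cr$. Hence $\|y-\mu_0\|\le(C+1)r$, which proves (i). ∎

### A.3 Proofs for Section 4

*Proof of Theorems 2 and 3.* In grouped regression, define $\ell$ by (4.1) with $p=G$. For $s_0\le s$,
$$\Big\lceil\log\binom p{s_0}\Big\rceil\le s\log(ep/s)+1\le s+s\ell.\tag{A.6}$$
Whenever a subspace has less than a prescribed dimension, we enlarge it arbitrarily, independently of $Y$.

**Part I: Upper bound for grouped regression.** Take
$$N=\lceil2s(m+\ell)\rceil,\qquad\psi=\sqrt{Ns\ell}.$$
For $|S|\le s$, put into $\mathcal U$ the column space of $X_S$, enlarged to dimension $m|S|+\lceil\log\binom G{|S|}\rceil$. For $|S|=s$, put into $\mathcal V$ the same column space, enlarged to dimension $N$.

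Then (2.1) holds, by (A.6) and $\sum_{i\ge0}e^{-mi}\le2$. Condition (3.1) holds on all of $\mathcal G(s)$ with $K=1$, and (A1) gives $N\le c_0n$ for large $n$. On $\mathcal G(s_0)$, we have $\mathcal R\le s_0m+s+s\ell$. Since $\ell\asymp\log G$, Theorem 1 gives the upper bound.

**Part II: Upper bound for additive models.** Define the estimation and testing resolutions
$$d_E=n^{1/(2\kappa+1)},\qquad d_T=(n^2/\ell)^{1/(4\kappa+1)}.$$
They satisfy
$$\max(d_T,\ell)\ge d_E,\qquad d_T^{-2\kappa}=\frac{\sqrt{d_T\ell}}n=\Big(\frac{\sqrt\ell}n\Big)^{\frac{4\kappa}{4\kappa+1}}\le\frac{\max(d_E,\ell)}n.\tag{A.7}$$
Let $d$ be the smallest power of two that is at least
$$\min\big\{\max(d_T,\ell),\ c_0n/(10\bar\kappa s)\big\}.$$
By (B1), $d\ge\max(d_E,\ell)$ for large $n$. Take
$$N=5\bar\kappa sd,\qquad\psi=\max\big\{\sqrt{Ns\ell},\ nsd^{-2\kappa}\big\}.$$
Then $\sqrt N\le\psi\le N\le c_0n$, and $\psi\lesssim n\rho^2$ by (A.7).

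For $|S|=s$, put into $\mathcal V$ the space of Lemma 2 with all $d_j=d$, enlarged to dimension $N$. For $|S|\le s$ and powers of two $(d_j)$, put into $\mathcal U$ the space of Lemma 2, enlarged to dimension
$$3\bar\kappa\sum_{j\in S}d_j+\Big\lceil\log\binom p{|S|}\Big\rceil,$$
provided this number is at most $N$. Condition (2.1) holds because $\sum_{l\ge0}e^{-3\cdot2^l}<1/2$ and $\log|\mathcal V|\le s\ell$.

For a function in $\mathcal F(\kappa_1,\dots,\kappa_{s_0})$, let $d_i$ be the largest power of two not exceeding $n^{1/(2\kappa_i+1)}$. By (A.6), the corresponding space belongs to $\mathcal U$. Lemma 2 gives
$$\mathcal R\le C\sum_{i\le s_0}n^{1/(2\kappa_i+1)}+\Big\lceil\log\binom p{s_0}\Big\rceil\le CN,\qquad\min_V\operatorname{dist}^2(\mu_0,V)\le C\psi.$$
These constants do not depend on $c_0$. We may therefore fix $K$ first and then take $c_0$ from Theorem 1. The case $s_0=s$, $\kappa_i=\kappa$ shows that (3.1) holds on all of $\mathcal F_{s,\kappa}$.

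It remains to absorb the binomial term. In the sparse case it is $O(s\ell)$. If $s=p$, then $p\le n$, so it is $O(s_0\log n)$ and is dominated by the preceding sum. Theorem 1 now gives the upper bound.

**Part III: Lower bound from the unknown support.** Assume (A2) or the sparse case of (B2), and write $p$ for the number of groups or covariates. Fix an integer $d\le n$ and a number $a>0$ such that
$$na^2\le\frac\delta4\max\big(\log p,\sqrt{d\log p}\big),\qquad v:=sa^2\le n^{-\delta}.\tag{A.8}$$
For each observation $i$ and each $j\le p$, draw independently a uniform cell $u_{ij}\in\{1,\dots,d\}$ and a Gauss–Hermite variable $\eta_{ij}$. These will determine the design.

The prior chooses $S$ by taking one index uniformly from each of $s$ disjoint blocks of size $\lfloor p/s\rfloor$. It then draws independent uniform signs $\xi_{ju}$ and sets
$$\mu_{0i}=a\sum_{j\in S}\xi_{j,u_{ij}}\eta_{ij},\qquad\sigma_0^2=1-v.$$
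By Chebyshev's inequality, $\|\mu_0\|_n^2\ge v/2$ with probability tending to one.

Take two independent draws $(S,\xi)$ and $(S',\xi')$. Put $I=S\cap S'$ and $\omega_j=d^{-1}\sum_u\xi_{ju}\xi_{ju}'$. For one observation, given its cells, Lemma 4 applies with
$$v\varrho=a^2\sum_{j\in I}\xi_{j,u_{ij}}\xi_{j,u_{ij}}'.$$
Over the cells, this sum has mean $\sum_I\omega_j$ and variance at most $|I|$. Also, $a^2|\sum_I\omega_j|\le v\le1/2$ and $nv^q\to0$. Multiplying over the observations gives
$$1+\chi^2\le(1+o(1))\,\mathbb E\prod_{j\in I}\exp\big(2na^2|\omega_j|+2na^4\big).$$

Given $I$, the factors are independent, and each has expectation at most $2p^\delta$. If $d\le\log p$, this follows from $|\omega_j|\le1$ and (A.8). If $d>\log p$, it follows from (A.8) together with
$$\mathbb Ee^{2na^2|\omega_j|}\le2e^{2(na^2)^2/d},\qquad na^4\le(na^2)^2/d.$$
Each block contributes to $I$ independently, with probability $1/\lfloor p/s\rfloor$. Therefore
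$$1+\chi^2\le(1+o(1))\Big(1+\frac{2p^\delta}{\lfloor p/s\rfloor}\Big)^s\le(1+o(1))\,e^{4p^{-\delta}}\to1.$$
By Lemma 3(a), $r_*^2\ge sa^2/8$ whenever this prior can be realized in the model.

In grouped regression, take $d=m$. Let the $i$th row of $X_j$ have the entry $\eta_{ij}$ in position $u_{ij}$ and zeros elsewhere. Equality in the first condition of (A.8) gives the second term of Theorem 2, and (A1) ensures the second condition.

For additive models, fix a smooth function $g$, compactly supported in $(0,1)$, whose range contains $[-\sqrt2,\sqrt2]$ and the Gauss–Hermite nodes. By scaling and disjointness of supports, for $\kappa'\in[\kappa,\bar\kappa]$,
$$\sum_{u=1}^d\beta_ug(dx-u+1)\in\mathcal H^{\kappa'}(B)\quad\text{whenever }\max_u|\beta_u|\le cd^{-\kappa'}.\tag{A.9}$$
We can choose $X_{ij}$ in any prescribed cell $u$ so that $g(dX_{ij}-u+1)$ takes any prescribed value in the range of $g$. Using cell $u_{ij}$ and value $\eta_{ij}$ realizes the prior if $a\le cd^{-\kappa}$.

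The choice $d=1$, $a^2=c\ell/n$ gives the first term of $\rho^2$. The choice $d=\lceil d_T\rceil$, $a^2=cd_T^{-2\kappa}$ gives the second. For small $c$, both satisfy (A.8), by (A.7) and (B1).

**Part IV: Lower bounds from an orthogonal additive design.** Split the observations into $d\le n$ cells, with sizes $n_u$ differing by at most one. For each cell, take an $n_u\times n_u$ orthogonal matrix $O$ with entries bounded by $\sqrt{2/n_u}$, such as the discrete cosine matrix. For $j\le\min(s,n_u)$, place covariate $j$ of the $i$th observation of that cell in cell $u$, with $g$-value $\sqrt{n_u}O_{ij}$. Set all other covariate values to zero.

By (A.9), $\mathcal F_{s,\kappa}$ then contains the cube
$$\Big\{\sum_{i\le D}\theta_ie_i:\ \theta_i^2\le cnd^{-2\kappa-1}\Big\},\qquad D=\sum_u\min(s,n_u),\tag{A.10}$$
for some orthonormal vectors $e_i$.

First take $d=\lceil n/s\rceil$, so that $D=n$. Let $\theta_i=\sqrt v\eta_i$ and $\sigma_0^2=1-v$, where
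$$v=cs(s/n)^{2\kappa}=c(sd_E/n)^{2\kappa+1}\le n^{-\delta}.$$
For small $c$, this prior is supported on (A.10). Lemma 4 with $\varrho=0$ gives $1+\chi^2\le(1+C_qv^q)^n\to1$. Lemma 3(a) yields the third term of $\rho^2$, in both cases of (B2).

Now let $s=p$. The second term of $\rho^2$ equals $\sqrt{sd_T}/n$ and dominates the first. If $d_T>n/s$, it is itself dominated by the third. Otherwise take $d=\lfloor d_T\rfloor$, so that $D=sd$. Let $\sigma_0=1$, and let $\theta_i=\pm\tau$ with independent uniform signs and $\tau^2=c(sd)^{-1/2}$.

For small $c$, this prior is supported on (A.10), by (A.7), and
$$1+\chi^2=\cosh(\tau^2)^{sd}\le e^{c^2/2}\le11/10.$$
Since $\|\mu_0\|_n^2=c\sqrt{sd}/n$, Lemma 3(a) yields the second term. Thus $r_*^2\gtrsim\rho^2$ under (B2).

**Part V: The estimation terms.** In grouped regression, give the first $s_0$ groups orthonormal columns and apply Lemma 3(b) with $D=s_0m$. If $s_0m<23$, the bound of Part III already dominates $s_0m/n$.

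For additive models with $s_0\ge1$, take the powers of two $d_j\asymp n^{1/(2\kappa_j+1)}$ from Part II, arranged in decreasing order. Then $o_j=d_1+\dots+d_{j-1}$ is a multiple of $d_j$. Use $2^J\in(n/2,n]$ observations, indexed from zero, and set the covariates of the others to zero. By (B1), $\sum_jd_j\le2^J$ for large $n$.

Let $w_k(i)=(-1)^{\langle k,i\rangle}$ be the Walsh functions, where the inner product is taken between binary expansions. Place $X_{ij}$ in cell $1+(i\bmod d_j)$, with $g$-value $w_{o_j}(i)$. The $d_j$ bumps of covariate $j$ have disjoint supports and span $\{w_k:o_j\le k<o_j+d_j\}$. All the bumps are therefore orthogonal, and those of covariate $j$ have squared norm $2^J/d_j$.

By (A.9) and $nd_j^{-2\kappa_j-1}\ge1$, the submodel contains a cube of dimension $\sum_jd_j\to\infty$ with constant side length. Lemma 3(b) gives
$$r_*^2\gtrsim\sum_jn^{-2\kappa_j/(2\kappa_j+1)}.$$
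Taking the largest of the lower bounds completes both proofs. ∎

### A.4 Proofs for Section 5

*Proof of Theorem 4.* We use the inequality of Fan (1972). Let $\mathcal P$ be a compact convex subset of a Hausdorff topological vector space. Let $\phi:\mathcal P^2\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second. Then some $\pi$ satisfies $\sup_\nu\phi(\pi,\nu)\le\sup_\nu\phi(\nu,\nu)$.

Take $\mathcal P$ to be the probability measures on $\Theta$, with the weak topology. Write $\Pi_\pi$ for the posterior under $\pi$, and define
$$\phi(\pi,\nu)=\int\mathbb E_{\mu_0,\sigma_0}\Big[\mathbf 1\{\mu_0\notin C_\pi\}+\varepsilon^{-1}\Pi_\pi(\widetilde C^c\mid Y)\Big]\,d\nu(\mu_0,\sigma_0).$$
This is affine in $\nu$.

To check semicontinuity, let $\pi_k\to\pi$ and fix $Y$. The likelihood is continuous and positive on $\Theta$. Hence the posteriors converge weakly, and $D_{\pi_k}\to D_\pi$ uniformly on compact sets. By the portmanteau theorem, the posterior probability of $\{\mu':D_\pi(\mu')\ge D_\pi(\mu_0)\}$ is upper semicontinuous in $\pi$. Likewise, the posterior probability of the open set $\widetilde C^c$ is lower semicontinuous. Both terms in the integrand are thus lower semicontinuous, and so is $\phi$, by Fatou's lemma.

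When $\nu=\pi$, the first term averages to at most $\alpha$, because $C_\pi$ is credible. The second averages to $\varepsilon^{-1}$ times the prior-averaged noncoverage of $\widetilde C$, which is at most $\varepsilon$. So some $\pi$ satisfies $\phi(\pi,\nu)\le\alpha+\varepsilon$ for every point mass $\nu$. This proves the coverage claim. By Markov's inequality, it also shows that $\Pi_\pi(\widetilde C^c\mid Y)<\alpha$ with probability at least $1-2\varepsilon$.

On that event, suppose $x=\|\mu-\widehat\mu\|>5\widehat r$. The triangle inequality gives
$$D_\pi(\mu)-D_\pi(\widehat\mu)\ge\tfrac34(x-2\widehat r)-\tfrac14x>\widehat r.$$
Every $\mu'\in\widetilde C$ satisfies $D_\pi(\mu')\le D_\pi(\widehat\mu)+\widehat r$. Thus $\{\mu':D_\pi(\mu')\ge D_\pi(\mu)\}\subset\widetilde C^c$, and so $\mu\notin C_\pi$. ∎

*Proof of Theorem 5.* By scaling, take $\sigma_0=1$. Fix sets $S,T$ of groups with $|S|\le s$ and $|T|=s$. Let $P$ project onto the columns of $X_S$, and put
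$$h=(I-P)\mu_0,\quad b=\|h\|^2,\quad H=m|S|+\psi,\quad J=X_TX_T^T/n,\quad y=(I-P)Y.$$
The matrix $(I-P)J(I-P)$ has rank at most $sm$, eigenvalues at most $\nu_2$, and trace $sm+O(m|S|)$.

Apply Lemma 1(a) and the Gaussian tail bound with $x=Cs\log G$ to the at most $(G+1)^{2s}$ pairs $(S,T)$. Apply Lemma 1(a) once more, with $x=C$, to $\|Z\|^2$. With probability at least $1-\gamma$, every pair satisfies $\|PZ\|^2\le CH$ and
$$y^TJy=sm+h^TJh+O(\sqrt{bH}+H),\qquad\|y\|^2=n+b+O(\sqrt n+\sqrt{bH}+H).$$
Since $sm/\sqrt n\le C\psi$, we obtain
$$y^TJy-sm\|y\|_n^2=h^TJh-(sm/n)b+O(\sqrt{bH}+H).$$
For $S=\widehat S$, the maximum of the left side over $T$ is $\widehat T$.

We always have $h^TJh\le\nu_2b$. If $T$ contains the true support, then $h$ lies in the column space of $X_{S\cup T}$ and $X_S^Th=0$. In that case,
$$h^TJh=\|X_{S\cup T}^Th\|^2/n\ge\nu_1b.$$
For small $c_0$, it follows that
$$\nu_1b/2-CH\le\widehat T\le C(b+H).$$
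Moreover, $1/2\le\widehat\sigma^2\le C(1+b/n)$ and $H\le n$. Hence $\widehat r^2/M\asymp b+H$. Finally, $\|\widehat\mu-\mu_0\|^2=b+\|PZ\|^2$ lies between $b$ and $b+CH$. Both inequalities follow on taking $M$, and then $M'$, large enough. ∎
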